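# The price of solving the multilevel facility location problem level by level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabor and van Ommeren gave a compact linear program for the metric facility location problem on $n$ levels, rounded it within a factor 3, and suggested that its decomposition on levels might lead to a smaller factor. We analyze the direct use of this decomposition. Facilities of cost zero are open from the start, and the others are fixed one level at a time, each level optimally given the LP-relaxation of the unfixed levels. Starting from the lowest level, the worst-case ratio is exponential: it is at least $2(4/3)^{n-2}-1$. Starting from the highest level, it is $2n-O(\sqrt n)$. No order, even one adapted to the instance, has a worst-case ratio below $(n-2)/3$. These lower bounds persist after adding all valid inequalities whose opening variables belong to a single level.

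*Key words:* facility location, relax-and-fix, worst-case analysis

## 1 Introduction

Many facility location models arrange the facilities in echelons. In the *multilevel facility location problem* (MFLP), a set $D$ of demand points and a set $F=V_1\cup\dots\cup V_n$ of facilities lie in a metric space, possibly sharing locations. Opening $i\in F$ costs $f_i\ge0$. Every demand point must be routed through open facilities of levels $1,\dots,n$, in this order, and pays the length of its route. The minimum total cost is denoted by $C_{OPT}$.

For $n=1$, the approximation threshold $1.463\ldots$ has recently been attained (see [6]). For $n=2$, Zhang [12] obtained a guarantee of 1.77. For arbitrary $n$, Aardal, Chudak and Shmoys [1] gave a 3-approximation algorithm based on an LP of exponential size. Ageev, Ye and Zhang [3] did better for small $n$ by a recursion on the levels. Byrka and Rybicki, later with Li, improved the guarantees for fixed $n$, but these tend to 3 as $n$ grows (see [4]). Krishnaswamy and Sviridenko [8] proved a hardness bound of 1.61.

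Gabor and van Ommeren [5] obtained the factor 3 from an LP of polynomial size that preserves the level structure. They point out that deciding the lowest $m$ levels leaves a problem on $n-m$ levels, and express the hope that this decomposition helps to get below 3.

The direct way to use it is to choose the facilities of one level optimally, letting the LP estimate the cost of the undecided levels, and to repeat. This is the *relax-and-fix* method of integer programming [11]. Absi and van den Heuvel [2] showed that relax-and-fix can have an unbounded ratio in lot-sizing, where periods take the place of levels. Their work is the closest to ours, and we know of no earlier worst-case analysis of the method for the MFLP. Here one might expect it to do well, since the LP is within a factor 3 of the optimum on every instance.

Our first contribution shows that the errors multiply when the levels are treated in the direction described in [5]. Our second contribution is that the best order loses a factor $\Theta(n)$. For the top-down order we also determine the leading constant. The worst-case ratios for $n\ge4$ satisfy the following bounds.

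| Order of the levels | Lower bound | Upper bound |
|---|---|---|
| bottom-up | $2(4/3)^{n-2}-1$ | $2^n-1$ |
| bottom-up, fixing the assignments too | $2(4/3)^{n-2}-1$ | $2(3/2)^{n-1}-1$ |
| top-down | $2n-4\sqrt n+1$ | $2n-1$ |
| best order for each instance | $(n-2)/3$ | $2n-1$ |

We assume that every subproblem is solved exactly and that facilities of cost zero are always open. The lower bounds need no complexity assumption and hold however ties are broken. They do not cover every method that opens facilities level by level: the algorithm of [5] does so, guided by a clustering computed once.

Our basic gadget is the set system that Zosin and Khuller [13] used for directed Steiner trees (see also [9]). The exponential example resembles time-inconsistent planning [7], in which an agent who underestimates future costs keeps changing plans.

Section 2 describes the algorithm, its upper bounds and the gadget. Section 3 contains the three constructions, and Section 4 the conclusions.

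## 2 On the LP-relaxation of the MFLP and its decomposition on levels

The relaxation $(\mathbf P_{LP})$ of [5] minimizes the transportation cost $c(x,z)$ plus the opening cost $f(y)=\sum_i f_iy_i$, over nonnegative variables satisfying, for each $k\in D$,

$$
\begin{aligned}
&\textstyle\sum_{i\in V_1}x_{ki}=1,\\
&\textstyle\sum_{j\in V_2}z_{kij}=x_{ki}\le y_i, && i\in V_1,\\
&\textstyle\sum_{j\in V_{l+1}}z_{kij}=\sum_{j\in V_{l-1}}z_{kji}\le y_i, && i\in V_l,\ 1<l<n,\\
&\textstyle\sum_{j\in V_{n-1}}z_{kji}\le y_i, && i\in V_n.
\end{aligned}
$$

With 0–1 variables, this is the integer program $(\mathbf P_{int})$. We always decompose $(x,z)$ into flows on *routes* $(k,i_1,\dots,i_n)$. Each demand point then sends one unit, of which at most $y_i$ passes through facility $i$. We call $i$ *free* if $f_i=0$, and write $f(y;G)=\sum_{i\in G}f_iy_i$.

**Level-by-level algorithm**

- Set $y_i=1$ for all free facilities. Declare all levels unfixed.
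- For stages $t=1,\dots,n$:
  - Choose an unfixed level, the *current* level.
  - Solve $(\mathbf P_{LP})$ to optimality with the additional conditions that $y$ keeps its values on the fixed levels and is 0–1 on the current level.
  - Fix $y$ on the current level.
- Assign each demand point to a shortest route of open facilities.

The *bottom-up* order is $1,\dots,n$ and the *top-down* order is $n,\dots,1$. The bottom-up algorithm also has a *committed version*, in which the flow variables entering the current level are required to be 0–1 and are fixed as well. After $t$ stages of this version, what remains is exactly an MFLP on $n-t$ levels.

Let $\Phi_t$ be the optimal value in stage $t$. Then $\Phi_1\le C_{OPT}$, the values $\Phi_t$ are nondecreasing, and the output costs $\Phi_n$. The worst-case ratio is the supremum of $\Phi_n/C_{OPT}$ over metric instances with $n$ levels.

**Lemma 1** *The ratio $\Phi_n/C_{OPT}$ is at most*

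*a) $2n-1$ for the top-down order;*

*b) $2^n-1$ for the bottom-up order;*

*c) $2(3/2)^{n-1}-1$ for the committed version.*

**Proof.** Fix an optimal solution of the MFLP.

a) Let $l$ be the current level in stage $t+1$. In each route of stage $t$, replace the facilities of levels $1,\dots,l$ by those on the optimal route of the same demand point $k$. The new route is no longer than a round trip from $k$ along its optimal route, followed by the old route. Hence $\Phi_{t+1}\le\Phi_t+2C_{OPT}$.

b) Let $K_t\le\Phi_t$ be the opening and transportation cost of the solution of stage $t$ up to level $t$. Keep this part, and use the optimal routes on the higher levels. Walking back to $k$ and then along its optimal route shows that
$$\Phi_{t+1}\le 2K_t+C_{OPT}.\tag{1}$$

c) Inequality (1) still holds. The remaining instance has a fractional solution of cost $\Phi_t-K_t$. By [5, Theorem 7], every metric instance has an integer solution costing at most three times the optimum of $(\mathbf P_{LP})$. Thus $\Phi_{t+1}\le K_t+3(\Phi_t-K_t)$. Averaging this with (1) gives $\Phi_{t+1}+C_{OPT}\le\frac32(\Phi_t+C_{OPT})$.

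In all three cases the claim follows by induction. ∎

The next lemma identifies the decision taken in a stage. Given a number $T$, call a route *short* if its length is less than $T$, and call the difference its *deficit*. The *total deficit* of a solution is the sum of flow times deficit over its short routes.

**Lemma 2** *Let $G\subseteq F$ contain no facility of the current level. Suppose that the stage has a solution of cost $T|D|$, and that an optimal solution has total deficit at most $f(y;G)+\frac12f(y;F\setminus G)$. Then this optimal solution costs $T|D|$, uses no route longer than $T$, and has $f(y;F\setminus G)=0$. In particular, it opens only free facilities on the current level.*

**Proof.** Let $E\ge0$ be the sum of flow times excess length over the routes longer than $T$. The cost of the solution is at least $T|D|+E+\frac12f(y;F\setminus G)$ and at most $T|D|$. ∎

We now describe the gadget. Let $R\ge2$ and $\mu\ge1$ be integers, and let $\Omega$ be a set of $R^3$ labels. A *trap* is a graph with three kinds of vertices:

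- $\mu$ *terminals* for each label;
- a *B-vertex* for each $B\subset\Omega$ of size $R^2$, adjacent to the terminals whose label is in $B$;
- an *A-vertex* for each $A\subset\Omega$ of size $R^2-1$, adjacent to the B-vertices with $B\supset A$.

The terminals correspond to $\mu R^3$ distinct demand points, the *owners* of the trap, which inherit their labels. A level is placed on the B-vertices at *price* $\pi$ by putting at each of them one or more facilities of that level, each of cost $\pi\mu R^2$. Placing a level on the A-vertices is defined in the same way, with cost $\pi\mu R^3$.

**Lemma 3** *a) The owners can each send one unit along paths (own terminal, $B$, $A$) so that a level of price $\pi$ has fractional opening cost $\pi$ per owner.*

*b) Suppose that routes of owners, of total flow $\varphi$, use a level of price $\pi$ at A-vertices, or at B-vertices containing the owner's label. Then the opening cost of this level in the trap is at least $\pi\varphi$.*

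*c) Let one level be placed on the B-vertices and another on the A-vertices, both at prices at least $\pi$. Let $W$ be their opening cost in the trap, and suppose that $y$ is integer on one of them. Consider the routes of owners that use these two levels at some $B$ containing the owner's label and some $A\subset B$. Their total flow is at most $W/(\pi R)$.*

**Proof.** a) An owner with label $\omega$ draws $A$ uniformly, and then $B\supseteq A\cup\{\omega\}$ uniformly. By symmetry, $B$ is uniform among the sets containing $\omega$. It therefore suffices to take $y_A=1/\binom{R^3}{R^2-1}$ and $y_B=1/\binom{R^3-1}{R^2-1}$. These values sum to $1$ and $R$ respectively, so either kind of level costs $\pi\mu R^3$.

b) At most $\mu R^2$ owners contribute at a B-vertex, and at most $\mu R^3$ at an A-vertex. Each sends at most $y_i$ through facility $i$.

c) Let $y_B$ and $y_A$ be the sums of the opening variables of the two levels at $B$ and at $A$. Put $N=\sum_By_B$ and $Y=\sum_Ay_A$.

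The routes whose label lies in $A$ carry at most $\mu R^2Y$. On any other route, the label is the only element of $B\setminus A$. Thus a pair $(B,A)$ serves at most $\mu$ further owners. Each sends at most $\min(y_B,y_A)\le y_By_A$ through the pair, where the inequality holds because one factor is an integer. The total flow is therefore at most
$$\mu\min(R^3,\ R^2Y+NY)\le\mu(R^2Y+RN)\le W/(\pi R).$$
For the first inequality, distinguish the cases $Y\ge R$ and $Y<R$. ∎

We call the flow in a) the *standard flow*. When $R$ is large, c) shows that crossing a trap in two steps becomes expensive once one of its levels is integer.

## 3 Lower bounds for the level-by-level algorithm

All graphs below carry their shortest path metric. We expand a route into a walk of the same length by joining its consecutive points with shortest paths.

**The bottom-up order.** In the first construction, each stage moves the demand away from a cheap solution, towards traps that the LP underestimates. The next stage sees their true cost and prefers to move on to larger traps.

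Let $n\ge3$ and $\frac54\le\lambda<\frac43$. Put
$$\eta=\frac2\lambda-\frac32\in\Big(0,\frac1{10}\Big],\qquad \varepsilon=\frac\eta{11},\qquad R=\Big\lceil\frac1{\varepsilon\eta}\Big\rceil,\qquad e_t=\lambda^t .$$
Let $D=\Omega^{n-2}$. Each $k\in D$ has its own path $o_k,p_{k,0},\dots,p_{k,n-1}$, called its *spine*, and is located at $p_{k,0}$. The vertex $o_k$ has height $0$, the vertex $p_{k,t}$ has height $e_t$ for $t\le n-2$, and $p_{k,n-1}$ has height $\frac32e_{n-1}$. The length of a spine edge is the difference of the heights of its ends.

For each $1\le\tau\le n-2$ and each value of $(k_{\tau+1},\dots,k_{n-2})$, add a trap of *index* $\tau$, owned by the demand points with these last coordinates. The terminal of an owner $k$ is $p_{k,\tau}$, and its label is $k_\tau$. All vertices of this trap have height $e_\tau$, and its edges have length $e_\tau/4$.

The facilities are the following.

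- At $o_k$ there is a facility of each level, of cost $\eta/n$.
- At $p_{k,t}$, $1\le t\le n-1$, there is a free facility of level $t$. At $p_{k,n-1}$ there is also a free facility of level $n$.
- In a trap of index $\tau$, each level $j$ with $\tau<j<n$ is placed on the B-vertices at price $\varepsilon e_\tau^2/e_j$. Level $n$ is placed on the A-vertices at price $\varepsilon e_\tau$.

Serving each $k$ at $o_k$ gives $C_{OPT}\le(1+\eta)|D|$. The sum $P_\tau$ of the prices in a trap of index $\tau$ satisfies
$$P_\tau\le\varepsilon e_\tau\Big(1+\frac1{\lambda-1}\Big)\le 5\varepsilon e_\tau<\frac{\eta e_\tau}2 .$$
Put $P_{n-1}=0$ and $L_t=\frac32e_t-1$.

**Lemma 4** *In each stage $t\le n-1$, the bottom-up algorithm opens only free facilities on level $t$, and $\Phi_t=(L_t+P_t)|D|$.*

**Proof.** Assume the claim for the earlier stages. We apply Lemma 2 with $T=L_t+P_t$, taking for $G$ the facilities at the A- and B-vertices of index $t$ (none if $t=n-1$). A solution of cost $T|D|$ sends each $k$ up its spine to $p_{k,t}$ and, if $t\le n-2$, continues with the standard flow.

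Put $M=2e_{t-1}-1=L_t+\eta e_t$, so that
$$T<M-\eta e_t/2.\tag{2}$$

Consider a short route. Its *tail* is the part of its walk after level $t-1$, or the whole walk if $t=1$. The tail starts at a spine vertex of height $e_{t-1}$. It cannot reach height $0$, since the route would then have length at least $M$.

Hence the route ends at an A-vertex of some index $\tau$, or at a free facility, in which case we put $\tau=n-1$. In both cases its length is at least $L_\tau$. If $\tau>t$, then $L_\tau\ge M$, because $\frac32\lambda^2\ge2$. If $\tau=t=n-1$, then $L_\tau=T$. Therefore $\tau\le\min(t,n-2)$.

The necessary changes of height and the last two edges contribute
$$\beta=(e_{t-1}-1)+|e_{t-1}-e_\tau|+e_\tau/2$$
to the length. We have $\beta=M-e_\tau/2$ if $\tau<t$, and $\beta=L_t$ if $\tau=t$. With $h=\min(e_\tau,e_{t-1})$, both cases give $\beta+h/2\ge M$. So a short route has less than $h/2$ of additional length. This has three consequences.

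(i) The walk visits B-vertices of index at least $\tau$ only once. A second visit would add at least $e_\tau/2$.

(ii) The tail visits no B-vertex of index $\sigma<\tau$. Since $e_\sigma\le h$, this would add at least $2(h-e_\sigma)+e_\sigma/2\ge h/2$.

(iii) The tail visits no $p_{k',j}$ with $j>\max(\tau,t-1)$. This would add at least $2(\lambda-1)h\ge h/2$.

By (i), the walk ends with a terminal, a vertex $B$ and a vertex $A\subset B$. Before that, it crosses only traps of index below $\tau$, and these join spines that agree in all coordinates from $\tau$ on. So the demand point $k$ of the route owns the last trap, and $k_\tau\in B$. By (i)–(iii), every level $j$ with $\max(\tau,t-1)<j<n$ is used at $B$.

If $\tau=t$, the deficit is at most $P_t$, and the route uses all levels placed in the trap. By Lemma 3b), these routes contribute at most $f(y;G)$ to the total deficit.

If $\tau<t$, the deficit is less than $(e_\tau-\eta e_t)/2$ by (2). In particular $e_\tau>\eta e_t$, so levels $t$ and $n$ both have price at least $\varepsilon\eta e_\tau$ in this trap. The route uses the integer level $t$ at $B$ and level $n$ at $A$. By Lemma 3c), such routes carry at most $W/(\varepsilon\eta e_\tau R)\le W/e_\tau$ in a trap where these two levels cost $W$. They contribute at most $W/2$ to the total deficit. Summing over the traps gives at most $\frac12f(y;F\setminus G)$, and Lemma 2 applies. ∎

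**Theorem 5** *Let $n\ge3$, $\frac54\le\lambda<\frac43$ and $\eta=\frac2\lambda-\frac32$. For each version of the bottom-up algorithm, there is an instance on which every run satisfies*
$$\Phi_n\ge\frac{\frac32\lambda^{n-1}-1}{1+\eta}\,C_{OPT}.$$
*Hence both versions have worst-case ratio at least $2(4/3)^{n-2}-1$. For fixed $\lambda$, the instance has $2^{O(n)}$ demand points and facilities. For the committed version, $O(1)$ demand points and $O(n^2)$ facilities suffice.*

**Proof.** For the ordinary version, Lemma 4 gives $\Phi_n\ge\Phi_{n-1}=L_{n-1}|D|$.

For the committed version, take $D=\Omega$ and a single trap of each index, with $\mu=1$ and with $k$ as the label of $k$. Add to the induction in Lemma 4 the hypothesis that $k$ has been assigned to $p_{k,1},\dots,p_{k,t-1}$.

The product structure of $D$ was used only to show that $k$ owns the last trap and that its label lies in $B$. This remains true, since by (i) and (ii) the tail stays on the spine of $k$ until its last two edges. So Lemma 2 applies: only free facilities and those of $G$ carry flow, and no route is longer than $T$.

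A route assigning $k$ to $p_{k',t}$ with $k'\ne k$ would cross a trap between levels $t-1$ and $t$. This adds at least $e_{t-1}/2$ to the length $L_t$. Indeed, the two trap edges suffice if the index is at least $t-1$, and otherwise the calculation in (ii) applies. Since $L_t+e_{t-1}/2>T$, no such route is used, which completes the induction.

The bound on the worst-case ratio follows by letting $\lambda\to\frac43$. ∎

**Arbitrary orders.** The second instance is bad for all orders at once. Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Call levels $1,\dots,m$ *low* and the others *high*. Take $0<\delta<1/(10n)$, and put
$$a=1-\delta n,\qquad\varepsilon=\delta/n,\qquad R=\lceil4n/\varepsilon\rceil,\qquad D=\Omega .$$

For each $S\subseteq\{1,\dots,n\}$, take a trap $H_S$ with $\mu=1$ and edge length $u_S=1+\delta|S|$. Let $H$ be the union of these traps, with $D$ as their common set of terminals. Let $\Gamma$ be a star with center $g_0$, leaves $g_1,\dots,g_n$ at distance $a$, and a leaf $o$ at distance $4-a$. The metric space is $H\times\Gamma$, with the sum of the two distances. Demand point $k$ lies at $(k,g_0)$.

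Level $l$ has the following facilities.

- There is one of cost $\varepsilon$ at $(k,o)$, for each $k\in D$.
- There is a free one at $(v,g_l)$, for each vertex $v$ of $H$.
- In each $H_S$ with $l\in S$, the level is placed at price $\varepsilon$ on the B-vertices if it is low, and on the A-vertices if it is high. Each such vertex $v$ has $n$ of these *trap facilities*, at $(v,g_1),\dots,(v,g_n)$.

Serving each $k$ at $(k,o)$ gives $C_{OPT}\le(4-a+\delta)|D|$.

**Theorem 6** *For every order of the levels, every run on this instance has $\Phi_n\ge((2m-3)a+2)|D|$. Hence, for $n\ge4$, every rule for choosing the order has worst-case ratio at least $(n-2)/3$.*

**Proof.** We show by induction that the stages $t\le m-1$ open only free facilities. Let $l$ be the current level and $U$ the set of the other unfixed levels. Since $t-1\le m-2$, the set $U\cup\{l\}$ contains at least two low and two high levels. Let $G$ consist of the trap facilities of $H_U$, and put
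$$T=(2t-1)a+2u_U+\varepsilon|U|<(2t-3)a+4.\tag{3}$$

To obtain a solution of cost $T|D|$, follow the standard flow in $H_U$, using the low levels at $B$ and the high levels at $A$. In $\Gamma$, visit the leaves of the $t$ levels outside $U$ in increasing order, and use their free facilities. A level of $U$ is used at the leaf of the last of these levels below it, or at the first leaf if there is none.

Now consider a short route. It visits the leaves of the $t-1$ fixed levels. If it also visited $o$, its length would be at least $2(t-1)a+4-a>T$.

Let it use free facilities on $\nu$ levels of $U\cup\{l\}$, and therefore trap facilities on the others. Its length in $\Gamma$ is at least $(2t-3+2\nu)a$. By (3), its length in $H$ is less than $4-2\nu a$. As $a>0.9$, this excludes $\nu\ge3$. It also excludes $\nu=2$, because reaching a trap facility takes length at least 1 in $H$.

So $\nu\le1$, and the route uses trap facilities on both a low and a high level. Its walk in $H$ has at most three edges, so it begins with $k,B,A$ in a single trap $H_S$. Since low levels precede high levels, all its trap facilities lie at this $B$ and this $A$. There are two cases.

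Suppose that level $l$ is used at a free facility. Then all levels of $U$ are used in $H_S$, so $S\supseteq U$. The length is at least $(2t-1)a+2u_S$, and $\varepsilon|U|<\delta$, which forces $S=U$. The deficit is at most $\varepsilon|U|$. By Lemma 3b), these routes contribute at most $f(y;G)$.

Otherwise $l\in S$, so $S\ne U$, and the deficit is less than 2 by (3). Let $W_S$ be the opening cost of the trap facilities of $H_S$. Apply Lemma 3c) to $l$ and each level of the opposite kind in $S$. The routes in question carry at most $nW_S/(\varepsilon R)\le W_S/4$ in $H_S$. In total they contribute at most $\frac12f(y;F\setminus G)$.

Lemma 2 completes the induction and gives $\Phi_n\ge\Phi_{m-1}\ge((2m-3)a+2)|D|$. As $\delta\to0$, the resulting bound on the ratio tends to $(2m-1)/3\ge(n-2)/3$. ∎

**The top-down order.** To match Lemma 1a), almost every stage must lose nearly $2C_{OPT}$. For this we use a deeper trap.

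Let $2\le r<n$ and $0<\varepsilon\le\frac18$, and let $R$ be sufficiently large in terms of $n$ and $\varepsilon$. For $1\le i<r$, define recursively
$$m_i=|\Omega_1|\cdots|\Omega_{i-1}|,\qquad q_i=R^2m_i,\qquad|\Omega_i|=Rq_i,$$
with $m_1=1$. Let $D=\Omega_1\times\dots\times\Omega_{r-1}$. The following graph $H$ has edges of length 1, and the demand points are its vertices of height 0.

- For each box $B=B_1\times\dots\times B_{r-1}\subseteq D$ with $|B_i|=q_i$, there is a tree whose leaves are the points of $B$. The ancestor of $k\in B$ at height $i$ is $(B;k_{i+1},\dots,k_{r-1})$, and the root has height $r-1$. Different trees share only leaves.
- For each tuple $A=(A_1,\dots,A_{r-1})$ with $A_i\subset\Omega_i$ and $|A_i|=q_i-1$, there is a *top* of height $r$. It is adjacent to the roots of the boxes with $B_i\supset A_i$ for all $i$.

**Lemma 7** *Let a walk in $H$ of length less than $3r-2$ start at $k\in D$, visit vertices $v_1,\dots,v_{r-1}$ of heights $1,\dots,r-1$, and end at a top $A$. Then some $v_i$ lies in the tree of a box $B$ such that $k_j\in B_j$ and $|B_j\setminus A_j|<r$ for all $j\ge i$.*

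**Proof.** Split the walk at its last visit to a demand point, say $k'$. Let $i-1$ be the greatest height in the first part. The length is at least $2(i-1)+r$, so $i\le r-1$. Edges below height $i$ preserve the coordinates $j\ge i$, so $k'_j=k_j$ for these $j$.

The vertex $v_i$ is visited in the second part. If a top were visited before it, the length would be at least $2(i-1)+r+2(r-i)=3r-2$. Hence $v_i$ lies in the tree entered from $k'$, whose box $B$ contains $k'$.

The walk leaves this tree at a top $A'$ with $|B_j\setminus A'_j|=1$ for all $j$. Fewer than $2r-2$ steps remain, so there are at most $r-2$ further visits to tops. Two successive tops are adjacent to the same root, and so differ by at most one exchange in each coordinate. Thus $|B_j\setminus A_j|\le r-1$. ∎

Add to $H$ a vertex $o$, joined to each demand point by an edge of length $r$. Let $\Gamma$ be a star with center $g_n$ and leaves $g_r,\dots,g_{n-1}$ at distance $r-1$. We again use $H\times\Gamma$ with the sum metric, and put $k$ at $(k,g_n)$. With $w_l=\varepsilon^{n+1-l}|D|$, the facilities are as follows.

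- Each level $l$ has one of cost $w_l$ at $(o,g_n)$.
- Each level $i<r$ has one of cost $Rm_i$ at $(v,g_n)$, for every $v$ of height $i$.
- Each level $l\ge r$ has a free one at $(A,g_l)$, for every top $A$. If $l<n$, it also has one of cost $w_l$ at $(A,g_n)$.

Serving all demand at $(o,g_n)$ gives $C_{OPT}\le(r+2\varepsilon)|D|$.

**Theorem 8** *For $2\le r<n$, the top-down algorithm has worst-case ratio at least $1+(2-2/r)(n-r)$. In particular, for $n\ge3$ the ratio lies between $2n-4\sqrt n+1$ and $2n-1$.*

**Proof.** We show by downward induction that only free facilities are opened on the levels $l\ge r$. Let $l$ be the current level and $T=r+2(r-1)(n-l)$.

Let each $k$ draw $A_j$ uniformly and then $B_j\supseteq A_j\cup\{k_j\}$ uniformly, independently for each $j$. It climbs the tree of $B$, uses levels $r,\dots,l-1$ at $(A,g_n)$, and continues through the free facilities at $(A,g_l),\dots,(A,g_n)$. This route has length $T$.

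The top $A$ is uniform, so a level $l'$ with $r\le l'<l$ costs $w_{l'}$. The box $B$ is uniform among those containing $k$. Hence the $q_1\cdots q_i$ leaves below a vertex of height $i$ all send the same flow through it, and we open it to that extent. The opening variables of level $i<r$ then sum to $|D|/(q_1\cdots q_i)$, at a cost of at most $|D|/R$. For large $R$, the optimal value of the stage is therefore at most
$$T|D|+\frac{r|D|}R+\frac{\varepsilon w_l}{1-\varepsilon}<T|D|+\frac{w_l}2.\tag{4}$$

Suppose that an optimal solution opens $N\ge1$ facilities of cost $w_l$ on level $l$. If $l=n$, every route has length at least $r=T$, which contradicts (4). So let $l<n$.

Every route visits $g_{l+1},\dots,g_n$ and ends at a top. It thus has length at least $2(r-1)(n-l-1)$ in $\Gamma$ and at least $r$ in $H$. Consequently a short route has deficit less than $2r$, avoids $g_l$, and has length less than $3r-2$ in $H$. It also avoids $o$, since a walk to a top through $o$ has length at least $3r$. On level $l$ it therefore uses one of at most $N$ open facilities $(A,g_n)$, and Lemma 7 applies to its walk in $H$ up to that facility.

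At most $Nr|D|/R$ demand points have $k_j\in A_j$ for some $j$ and one of these tops. For a short route of any other demand point, Lemma 7 gives a vertex $v_i$ of the route, in the tree of a box $B$, with $k_j\in B_j\setminus A_j$ and $|B_j\setminus A_j|<r$ for $j\ge i$. A pair $(v_i,A)$ allows at most $m_ir^r$ such demand points, each sending at most $y_{v_i}$ through $v_i$.

Let $W$ be the opening cost on the levels below $r$. By (4), $W\le(T+1)|D|$. Since a facility at height $i$ costs $Rm_i$, the total deficit is at most
$$2r\cdot\frac NR\,\big(r|D|+r^rW\big)\le\frac{Nw_l}2$$
for large $R$. The solution thus costs at least $T|D|+Nw_l/2$, contradicting (4).

In the output, levels $r,\dots,n$ have only free facilities, so every route has length at least $r+2(r-1)(n-r)$. Letting $\varepsilon\to0$ proves the first claim. The second follows by taking $r=\lceil\sqrt n\rceil$ and using Lemma 1a). ∎

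**Cuts, blocks and windows.** Relax-and-fix is commonly strengthened by adding valid inequalities or by making more variables integer in each stage [10]. The next two corollaries concern the ordinary version of the algorithm.

**Corollary 9** *The lower bounds of Theorems 5, 6 and 8 remain true if the stages include any linear inequalities valid for $(\mathbf P_{int})$, each involving arbitrary flow variables but the opening variables of only one level.*

**Proof.** It suffices to check that the comparison solutions built in the proofs satisfy these inequalities. Fix a level. We describe a random integer solution whose expectation agrees with the comparison solution in $(x,z)$ and in the opening variables of that level. All free facilities, and all facilities of the other levels, are opened.

If the level is used at free facilities, draw the routes according to their flows.

If it is used at A-vertices or tops, draw one uniform $A$ for all the demand points of a trap, and open the facility used there. Each demand point then draws $B$ as before.

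If it is used at B-vertices or inside the trees, draw a uniform partition of $\Omega$, respectively of each $\Omega_j$, into $R$ equal parts. Open the facilities used at these parts, respectively in the trees of the resulting boxes. Each demand point takes its own part or box as $B$, and draws $A$ from its conditional distribution given $B$.

In each case the routes and the opening variables have the required marginals. ∎

**Corollary 10** *The worst-case ratio is at least $2(4/3)^{b-2}-1$, for $b\ge3$, in each of the following cases.*

*a) The levels form $b$ prescribed consecutive blocks, which are made integer and fixed one block at a time, bottom-up.*

*b) Each stage makes the lowest $w$ unfixed levels integer and fixes only the lowest one, and $b=\lceil n/w\rceil$.*

*c) The levels are fixed in a prescribed order that has an increasing subsequence of length $b$.*

**Proof.** Take the instance of Theorem 5 with $b$ levels. Place these one in each block, at positions $1,w+1,2w+1,\dots$, or along the subsequence, respectively. Give every other level a free facility at every point of the space. Such a level needs no decision and causes no detour. Hence $C_{OPT}$ is unchanged, and so is the problem solved whenever one of the $b$ original levels is fixed. ∎

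## 4 Conclusions

Rounding the LP of [5] once loses a factor of at most 3. Using the same LP to choose each level optimally in turn can lose an exponential factor bottom-up, and loses $\Theta(n)$ in the worst case even with the best order. By Theorem 5 and by Theorem 8 with $r=2$, both the bottom-up and the top-down ratio exceed 3 from five levels on. A guarantee below 3 for arbitrary $n$ therefore cannot come from this use of the decomposition.

We have not determined the base of the exponential growth. It lies in $[4/3,2]$, and in $[4/3,3/2]$ for the committed version. It also remains open whether some order has an asymptotically smaller ratio than the $2n$ of the top-down order.
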